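# How Many Overlapping Clusters Can a Nearest-Neighbor DAG Represent?

Claude

*Autonomous unpublished manuscript*

## Abstract

LLAMA (Monath et al., 2021) builds a DAG of overlapping clusters by merging every cluster with its nearest neighbor, round after round. Its authors ask which structures it can form. We determine how closely it can match overlapping ground truth when its linkage function is chosen in the best possible way.

Fix $k\ge3$ and take $k$ partitions into clusters of size $s$, where any two clusters share at most one point. The smallest achievable mean number of wrong points per cluster is

$$\log_\rho s+O_k(1),\qquad \rho=\frac{k-1}{k-2}.$$

We also consider arbitrary covers of $N$ points by at most $\delta N$ clusters. In the worst case, the best achievable size-weighted Jaccard score is $1-\Theta(\sqrt\delta)$ for $\delta\le1$ and $\Theta((\log\delta)/\delta)$ for $\delta\ge2$. The impossibility results hold for every linkage function. The matching constructions use symmetric linkages built from the ground truth.

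## 1 Introduction

A DAG-structured clustering can hold several alternative partitions, or a cover in which points have several labels. Monath et al. (2021) introduce LLAMA to build such structures and evaluate it on both partitions and covers. Their recovery theorems concern a single partition, which LLAMA finds exactly under (noisy) model-based separation. They also show that the output has $O(N^2)$ nodes, and leave open which DAGs can occur (supplement, §B.3).

We ask how far exact recovery can be extended to overlapping ground truth. Every such extension, whatever its separation assumption, is limited by what LLAMA can output under its most favorable linkage function. We compute this limit.

**Contributions.**

- **A construction.** Suppose each point has at most $k\ge3$ labels, and labels have mean size $s$. Some symmetric linkage achieves mean error at most $\log_\rho s+3k^3$ points per label. With at most two labels per point, error 4 is achievable (Theorem 1).
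- **A matching lower bound.** Suppose each point has exactly $k\ge3$ labels, each label has size $s$, and two labels share at most one point. Then every linkage has mean error at least $\log_\rho s-O_k(1)$ (Theorem 2).
- **The need for hubs.** On those covers, error $O(\log s)$ requires some point to be the nearest neighbor of $\Omega(s/\log s)$ others (Proposition 1).
- **Capacity.** With no bound on the number of labels per point, we find the order of the worst-case Jaccard loss for few labels, and of the worst-case score for many labels (Theorem 3).

For example, the rows and columns of an $s\times s$ grid can be represented with bounded error. The axis-parallel lines of an $s\times s\times s$ grid cost $\log_2s+O(1)$ points per line.

## 2 Algorithmic Details

### 2.1 Linkage Functions & Rounds

Let $X$ be a set of $N$ points. A linkage function $f$ assigns a similarity to each pair of subsets of $X$. LLAMA starts from the family $\mathcal H^{(0)}$ of singletons. In round $t$, each $C\in\mathcal H^{(t-1)}$ selects a cluster $\mathrm{nn}_t(C)\in\mathcal H^{(t-1)}\setminus\{C\}$ maximizing $f(C,\cdot)$, and

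$$\mathcal H^{(t)}=\{C\cup \mathrm{nn}_t(C): C\in\mathcal H^{(t-1)}\}.$$

The run ends when only $X$ remains. The nodes of the DAG are $\mathcal D_f=\bigcup_t\mathcal H^{(t)}$. Stopping earlier only removes nodes.

Our constructions give symmetric linkages without ties, as Monath et al. assume. Our impossibility results allow any linkage and any tie-breaking.

Define the **register** of a point $x$ by

$$R_0(x)=\{x\},\qquad R_t(x)=R_{t-1}(x)\cup\mathrm{nn}_t(R_{t-1}(x)).$$

After the run ends, set $R_t(x)=X$.

**Lemma 1** The nodes of $\mathcal D_f$ are exactly the registers, so they lie on $N$ chains $R_0(x)\subseteq R_1(x)\subseteq\cdots$. For $\tau\ge t$, every round-$\tau$ register is a union of round-$t$ registers. Moreover, $|R_t(x)|\ge\min(t+1,N)$.

*Proof.* The first two claims follow by induction from the definition. For the last, the union of two distinct sets of size at least $t$ has size at least $t+1$. □

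The last claim drives our results. A point cannot wait to be merged with the right partner without collecting other points in the meantime.

### 2.2 Covers & Metrics

A **cover** $\mathcal L$ is a family of $M$ nonempty sets, called labels, whose union is $X$. We use the mean error and the size-weighted Jaccard score:

$$\mathrm{Err}(f)=\frac1M\sum_{L\in\mathcal L}\min_{A\in\mathcal D_f}|A\triangle L|,$$

$$\mathrm{Jacc/pt}(f)=\frac1{\sum_L|L|}\sum_{L\in\mathcal L}|L|\max_{A\in\mathcal D_f}\frac{|A\cap L|}{|A\cup L|}.$$

When a node $A$ represents $L$, the points of $L\setminus A$ are **missed** and those of $A\setminus L$ are **intruders**.

An **orthogonal $(k,s)$-cover** has labels of size $s\ge2$, exactly $k$ labels through each point, and at most one point common to any two labels. It satisfies $Ms=kN$. Examples are the axis-parallel lines of $[s]^k$, and the rows, columns and symbol classes of a Latin square.

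For comparison, every tree has mean error at least $(1-2/k)(s-1)/2$ on such a cover. Two labels with nested representatives have total error at least $s-1$. So the labels with error below $(s-1)/2$ have disjoint representatives of size above $s/2$, and there are at most $2M/k$ of them.

## 3 Theoretical Analysis

Throughout, $\rho=(k-1)/(k-2)$ for $k\ge3$.

### 3.1 Representation Theorem

We first show how to program LLAMA through its linkage. A **reading plan** of length $T\ge1$ consists of:

- a **pad** $Z=\{z_1,\dots,z_{T+1}\}$ of distinct points;
- a partition of $Y=X\setminus Z$ into **teams**;
- for each round $t\le T$ and each $x\in Y$, at most one point of $Y$ that $x$ **reads** in round $t$.

It must satisfy three conditions.

1. A point that is read in round $t$ has read nothing before round $t$.
2. No point reads a member of its own team, or reads the same point twice.
3. The directed graph of all reads is acyclic.

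Write $Z_t=\{z_1,\dots,z_t\}$. The pad lets waiting points grow by absorbing the same few points as everyone else.

**Lemma 2** Given a reading plan, there is a symmetric linkage $f$ without ties such that $\mathcal D_f$ contains:

(a) for each $x\in Y$ and $t\le T$, a node consisting of $x$, the points it has read by round $t$, and a subset of $Z_t$;

(b) for each team, a node consisting of its members, all points they read, and a subset of $Z_T$.

*Proof.* We define families $\mathcal W_0,\mathcal W_1,\dots$ and give each $C\in\mathcal W_t$ a pointer to another set $\nu(C)\in\mathcal W_t$. Every set of $\mathcal W_{t+1}$ will have the form $C\cup\nu(C)$ with $C\in\mathcal W_t$.

**Reading.** Put $B_0(x)=\{x\}$. For $1\le t\le T$, let

$$\mathcal W_{t-1}=\{B_{t-1}(x):x\in Y\}\cup\{Z_{t-1}\cup\{z_j\}:t\le j\le T+1\}.$$

If $x$ reads $y$ in round $t$, then $B_{t-1}(x)$ points to $B_{t-1}(y)$. The set $Z_t$ points to $Z_{t-1}\cup\{z_{t+1}\}$. All other sets point to $Z_t$. Define $B_t(x)=B_{t-1}(x)\cup\nu(B_{t-1}(x))$.

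By Condition 1, a point $y$ read in round $t$ has $B_{t-1}(y)=\{y\}\cup Z_{t-1}$. Hence $B_t(x)$ has the form in (a).

**Gathering.** For each team $S$, start at time $T$ with the list $(B_T(x))_{x\in S}$. While the list has $n\ge2$ sets, include them in the current family. Let sets $2i-1$ and $2i$ point to each other. If $n$ is odd, let set $n$ point to set $n-1$. The resulting $\lceil n/2\rceil$ unions form the next list. The last remaining set has the form in (b).

**All the listed sets are different**, within and across times. This is clear for the subsets of $Z$. Every other set is generated by a nonempty subset $S'$ of a team $S$: it consists of $S'$, points read by $S'$, and pad points. By Condition 2, its intersection with $S$ is $S'$.

Suppose sets generated by subsets $S',S''$ of different teams were equal. Then each point of $S'$ would be read by a point of $S''$, and conversely. This gives a cycle, contradicting Condition 3.

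It remains to compare sets of one team. The set $B_t(x)$ grows strictly with $t$, since it gains either a newly read point or $z_t$. In a gathering list, each generating subset has a member that lies in no other generating subset of that list. This holds initially, and it persists because each odd-numbered set enters exactly one union. Finally, a set in a later list contains two sets from any earlier list, so its generating subset is new.

**The linkage.** The pointers are therefore well defined, and by Condition 3 all their cycles have length two. Let $d(C)$ be the number of pointer steps from $C$ to its cycle. Set

$$f(C,\nu(C))=f(\nu(C),C)=\frac1{1+d(C)},$$

and let $f=0$ on all other pairs. Then $\nu(C)$ is the unique maximizer of $f(C,\cdot)$ among all subsets of $X$. A small symmetric perturbation removes ties and preserves this property. By induction $\mathcal W_t\subseteq\mathcal H^{(t)}$ and all the prescribed unions are formed, whatever the other clusters do. □

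**Theorem 1** Given a cover with mean label size $s$ and at most $k$ labels per point, there is a symmetric linkage $f$ without ties such that

$$\mathrm{Err}(f)\le\log_\rho s+3k^3\quad\text{if }k\ge3,\qquad\qquad \mathrm{Err}(f)\le4\quad\text{if }k=2.$$

Each point will work for one of its labels, starting in the round in which its other labels read it. A new reader costs $k-1$ reads and immediately supplies one. The number of readers can therefore grow by a factor $1+1/(k-2)=\rho$ per round.

We use the theorem of Beck and Fiala (1981) in the following form. *If each element of a finite set $P$ lies in at most $k$ sets of a family, and $\theta\in[0,1]$, then some $P'\subseteq P$ satisfies $\big||P'\cap F|-\theta|P\cap F|\big|\le k$ for every set $F$ of the family.*

*Proof.* Let $k\ge3$, and put

$$\theta=1/\rho,\qquad T=\lfloor\log_\rho s\rfloor+1,\qquad c=k^2+k+1.$$

If $N\le T+1$, the bound is trivial. Otherwise choose any pad $Z$ of size $T+1$.

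**Teams.** The union of any collection of the sets $L\cap Y$ has at least $1/k$ of their total size. By Hall's theorem, there are disjoint sets $S_L\subseteq L\cap Y$ of size $\lfloor|L\cap Y|/k\rfloor$. Add each remaining point of $Y$ to $S_L$ for one of its labels $L$. The nonempty sets $S_L$ are the teams.

Call $\min(c,|S_L|)$ members of $S_L$ **seeds**, and let $H_L$ be the other members. Then

$$|(L\cap Y)\setminus S_L|\le(k-1)(|S_L|+1)\le(k-1)(|H_L|+c+1).$$

Delete from $(L\cap Y)\setminus S_L$ all seeds of other teams and at most $(k-1)(c+1)$ further points. This leaves a set $G_L$ with $|G_L|\le(k-1)|H_L|$.

**Layers.** Let $P_T$ consist of all non-seed points of $Y$. Each lies in at most $k$ of the sets $H_L,G_L$. Apply the Beck–Fiala theorem repeatedly to obtain $P_T\supseteq\dots\supseteq P_0$. The errors form a geometric series, so each $F\in\{H_L,G_L\}$ satisfies

$$\big||P_t\cap F|-\theta^{T-t}|F|\big|\le\frac{k}{1-\theta}=k(k-1).\tag{1}$$

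Put $Q_t=P_t\setminus P_{t-1}$. Since $1-\theta=1/(k-1)$,

$$|Q_t\cap G_L|\le\frac{|P_t\cap G_L|}{k-1}+k\le\theta^{T-t}|H_L|+2k\le|P_t\cap H_L|+c-1.\tag{2}$$

**Reads.** In round $t$, the eligible readers of $L$ are its seeds and the points of $P_t\cap H_L$. If $G_L\ne\emptyset$, then $H_L\neq\emptyset$, so $L$ has $c$ seeds. By (2), we can give the points of $Q_t\cap G_L$ distinct eligible readers and leave one eligible reader idle. Conditions 1 and 2 hold.

To obtain Condition 3, give level 0 to the seeds and to $P_0$, and level $t$ to $Q_t$. A read in round $t$ goes from level at most $t$ to level $t$. So any cycle consists of reads from a single round, in which each point has at most one outgoing edge.

Take an edge $x\to y$ of such a cycle and an idle eligible teammate $x'$ of $x$. Let $x'$ read $y$, and make $x$ idle. The path from $y$ now ends at $x$ without visiting $x'$, so we have destroyed a cycle and created none. Repeating this gives a reading plan.

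**Error.** Represent $L$ by its team's node from Lemma 2(b). Its error inside $Z$ is at most $T+1$, and it has no intruders outside $Z$. The missed points outside $Z$ are of three kinds:

- seeds of other teams, at most $(k-1)c$ per label on average;
- the at most $(k-1)(c+1)$ other deleted points;
- the points of $P_0\cap G_L$, at most $1+k(k-1)$ per label on average, by (1).

If $S_L$ is empty, then $|L|\le T+k$, and a singleton in $L$ stays within the allowance $T+1+(k-1)(c+1)$. Adding up gives $\mathrm{Err}(f)\le\log_\rho s+2k^3+k^2$.

**The case $k=2$.** Take $T=1$ and form teams as above, so that $|(L\cap Y)\setminus S_L|\le|S_L|+1$. Each team reads all but at most two of these points and keeps one member idle. Remove cycles as before. The error is at most two inside $Z$ and two outside. A label with no team has at most three points and is represented by a singleton. □

### 3.2 Orthogonal Cover Analysis

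We now show that no linkage does better on an orthogonal cover, up to an additive constant. First we measure progress towards a single node.

Fix a node $A$ and a set $K\subseteq X$. A point $w$ **serves** $(A,K)$ by time $t$ if, for some $\tau\le t$,

$$R_\tau(w)\subseteq A\quad\text{and}\quad|R_\tau(w)\cap K|\ge2.$$

Let $\Gamma_t$ be the graph on $K$ that joins two points if they lie in a common register $R_\tau(w)\subseteq A$ with $\tau\le t$. Write

- $\sigma_t$ for the number of points that serve by time $t$;
- $m_t$ for the number of non-isolated vertices of $\Gamma_t$;
- $r_t$ for $|K|$ minus the number of components of $\Gamma_t$.

**Lemma 3** Given a node $A$ and a set $K$:

(a) $r_0=0$ and $r_t-r_{t-1}\le\sigma_t$;

(b) $m_t-\sigma_t\le r_t$ and $m_t\le2r_t$;

(c) if $|A\cap K|\ge2$ and $x\in A\cap K$ is isolated in $\Gamma_t$, then some $R_t(w)\subseteq A$ has $R_t(w)\cap K=\{x\}$.

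*Proof.* (a) A register $R_t(w)\subseteq A$ is a union of two round-$(t-1)$ registers, each meeting at most one component of $\Gamma_{t-1}$. It therefore lowers the number of components by at most one, and only if $w$ serves.

(b) The number of components with at least two vertices is $m_t-r_t$. It is at most $m_t/2$. It is also at most $\sigma_t$, because the registers of one point are nested and so contribute edges to only one component.

(c) Since $x$ is isolated, $A$ is not a register of round at most $t$. By Lemma 1 it is a union of round-$t$ registers. One of these contains $x$, and it contains no other point of $K$. □

**Theorem 2** For every $k\ge3$ there is a constant $C_k$ such that, for every orthogonal $(k,s)$-cover and every linkage $f$,

$$\mathrm{Err}(f)\ge\log_\rho s-C_k.$$

The proof separates two kinds of error. Intruders shared by many labels act like the pad: they pay for waiting but do not speed up the merging. Other errors can speed it up, but spending $v$ of them per label saves only $\log_\rho v+O(1)$ rounds.

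*Proof.* Implied constants depend only on $k$, and we may assume that $s$ is large in terms of $k$. Choose a best node $A_L$ for each label. Put

$$e_L=|A_L\triangle L|,\qquad E=\sum_Le_L,\qquad\lambda=\log_\rho s,\qquad q=s^{1/4}.$$

We may assume $E\le M\lambda$.

Call a point **popular** if it is an intruder of at least $q^2$ labels. The set $\Pi$ of popular points has size at most $E/q^2$. Call $L$ **light** if $e_L\le q$. At most $E/q$ labels are not light.

Let $p_L$ be the number of popular intruders of $L$ if $L$ is light, and let $p_L=0$ otherwise. Set

$$U=M+\sum_L(e_L-p_L).$$

Thus $U-M$ counts the missed points, the unpopular intruders, and all intruders of labels that are not light.

Write $L^\circ=L\setminus\Pi$. Apply Lemma 3 to each pair $(A_L,L^\circ)$, with graph $\Gamma_t(L)$, and say that its servers serve $L$. From now on, $\sigma_t,m_t,r_t$ denote the sums over all labels.

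**Step 1: Few points help a label from outside.** Let $F$ be the set of pairs $(w,L)$ such that $w\notin L^\circ$ and some register of $w$ is contained in $A_L$ and meets $L^\circ$. We claim that $|F|\le U$.

At most $k|\Pi|$ of these pairs have $w\in L$. In every other pair, $w$ is an intruder of $L$. At most $U-M$ of those have $w$ unpopular or $L$ not light.

It remains to fix a popular $w$ and count light labels. The registers of $w$ of size at most $2q+1$ are nested, so together they meet at most $k(2q+1)$ labels. All larger registers of $w$ contain the first such register. That register lies in $A_L$ for at most one light label, because distinct light labels satisfy $|A_L\cap A_{L'}|\le2q+1$. Hence

$$|F|\le U-M+O(q|\Pi|)\le U-M+O(M\lambda/q)\le U.$$

**Step 2: Most points are regular.** Call $x$ **regular** if $x\notin\Pi$ and every label $L\ni x$ satisfies:

(i) $x\in A_L$ and $|A_L\cap L^\circ|\ge2$;

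(ii) for every other label $L'\ni x$, the node $A_L$ contains no point of $(L')^\circ\setminus\{x\}$.

We have $|\Pi|\le M$, and at most $U+M$ points outside $\Pi$ fail (i). A point $y$ witnessing a failure of (ii) is an unpopular intruder of $L$, since $L\cap L'=\{x\}$. Given $(y,L)$, there are at most $k$ choices of $L'$, and $L'$ determines $x$. So only $O(U)$ points are irregular.

Suppose $x\in L$ is regular and isolated in $\Gamma_t(L)$. Lemma 3(c) gives a register $R_t(w)\subseteq A_L$ meeting $L^\circ$ only in $x$. If $w\ne x$, then $(w,L)\in F$, and for fixed $t$ this pair determines $x$. Therefore, for every $t$,

$$\#\{(x,L):x\in L\text{ regular and isolated in }\Gamma_t(L),\ R_t(x)\not\subseteq A_L\}\le U.\tag{3}$$

**Step 3: Progress grows at rate at most $\rho$.** Let $n_t$ count the regular points that serve a label containing them by time $t$. Take such a point $x$, and let $L'$ be the first label containing $x$ that it serves. From that time on, the register of $x$ contains a point of $(L')^\circ\setminus\{x\}$. By (ii), it is then not contained in $A_L$ for any other label $L\ni x$.

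So $x$ serves only one of its own labels. Together with Steps 1 and 2, this gives $\sigma_t\le n_t+O(U)$.

Also, $x$ is non-isolated in $\Gamma_t(L')$, and any other label of $x$ in which it is isolated is counted in (3). This gives $m_t\ge kn_t-U$.

By Lemma 3, for some constant $c'>0$,

$$r_t\ge m_t-\sigma_t\ge(k-1)\sigma_t-c'U\ge(k-1)(r_t-r_{t-1})-c'U.$$

Rearranging gives $r_t+c'U\le\rho\,(r_{t-1}+c'U)$. Hence

$$m_t\le2r_t=O(U\rho^t).\tag{4}$$

**Step 4: Waiting creates popular intruders.** Call $x$ **waiting** at time $t$ if it is regular and $R_t(x)\subseteq A_L$ for all $k$ labels $L\ni x$. By Step 2, (3) and (4), all but $O(U\rho^t)$ points are waiting.

Call $x$ **tainted** if two labels through $x$ share an unpopular intruder. If $z$ is an intruder of $d(z)$ labels, it taints at most $d(z)^2$ points. So at most $\sum_{z\notin\Pi}d(z)^2\le q^2E$ points are tainted.

Let $1\le t\le\lambda$, and let $x$ be waiting at time $t$ and untainted. Each $z\in R_t(x)\setminus\{x\}$ belongs to at most one label through $x$. It is thus an intruder of at least $k-1\ge2$ of them, so it is popular. By Lemma 1 there are at least $t$ such points $z$.

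Consequently $p_L\ge t$ whenever $L$ is light, is disjoint from $\Pi$, and contains a waiting untainted point. A set of $n$ points contains at most $kn/s$ whole labels, so

$$\#\{L:p_L<t\}\le\frac Eq+k|\Pi|+\frac ks\big(O(U\rho^t)+q^2E\big)=O\Big(\frac{M\lambda}q+\frac{U\rho^t}s\Big).\tag{5}$$

**Step 5: Summing.** Put $v=U/M$, so that $1\le v\le1+\lambda$, and let $T=\lfloor\log_\rho(s/v)\rfloor$. Summing (5) over $t=1,\dots,T$ gives

$$\sum_Lp_L\ge MT-O(M\lambda^2/q)-O(U\rho^T/s)\ge MT-O(M).$$

Since $E=\sum_Lp_L+U-M$,

$$E/M\ge\lambda+(v-\log_\rho v)-O(1).$$

The function $v-\log_\rho v$ is bounded below on $[1,\infty)$, which completes the proof. □

### 3.3 Hubs

In the first round of our construction, most points choose the same nearest neighbor. Some concentration of this kind is necessary. Let $G$ be the undirected graph that joins each point to its first-round nearest neighbor.

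**Proposition 1** Given an orthogonal $(k,s)$-cover and a linkage $f$ for which $G$ has maximum degree at most $\Delta$, where $\Delta\ge2$,

$$\mathrm{Err}(f)\ge\Big(1-\frac2k\Big)\frac s\Delta,\qquad\mathrm{Jacc/pt}(f)\le\frac12+\frac{\Delta+1}{2k}.$$

*Proof.* The graph $G$ has at most $N$ edges, and every non-singleton node is a union of edges. Let such a node $A$ represent $L$.

Let $i_L$ count the points of $L$ with a neighbor in $L$. Every other point of $L$ is missed or adjacent to an intruder. Thus $|A\triangle L|\ge(s-i_L)/\Delta$, a bound that singleton nodes also satisfy. Each edge lies in at most one label, so $\sum_Li_L\le2N$. Averaging proves the first claim.

For the second, put $a=|A\cap L|$ and $b=|A\setminus L|$. Let $G[w]$ be the closed neighborhood of $w$, and set

$$u_L=\sum_w\max(0,|G[w]\cap L|-1).$$

Let each point of $A\cap L$ pick a neighbor in $A$. A point $w\in L$ is picked at most $|G[w]\cap L|-1$ times, and an intruder $w$ at most $|G[w]\cap L|$ times. So $a\le b+u_L$. Since also $a\le s$,

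$$\frac a{s+b}\le\frac12+\frac{u_L}{2s}.$$

Singleton nodes satisfy this too. By orthogonality, $\sum_Lu_L\le\sum_w\binom{\deg w+1}2\le(\Delta+1)N$. Averaging proves the second claim. □

Suppose the points are distinct vectors in $\mathbb R^d$ and the first round uses Euclidean nearest neighbors. Points with a common nearest neighbor subtend angles of at least $60^\circ$ there, so $\Delta$ is bounded in terms of $d$. For $k\ge3$ the error is then linear in $s$, whatever linkage is used on larger sets.

## 4 Analysis of Jaccard Capacity

We now allow any number of labels per point. Let $J(\delta)$ be the infimum of $\max_f\mathrm{Jacc/pt}(f)$ over all $N$ and all covers with $M\le\delta N$.

**Theorem 3** With absolute implied constants,

$$1-J(\delta)=\Theta(\sqrt\delta)\quad(0<\delta\le1),\qquad\qquad J(\delta)=\Theta\Big(\frac{\log\delta}\delta\Big)\quad(\delta\ge2).$$

The same holds if $f$ must be symmetric and without ties.

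Thus every cover with $o(N)$ labels can be represented with score $1-o(1)$. With many more than $N$ labels, no constant score can be guaranteed.

*Proof.* Write $I=\sum_L|L|\ge N$. Both constructions reserve a set $V$ of points with the fewest labels, so that $\sum_L|L\cap V|\le I|V|/N$. The pad and all readers are taken from $V$, and they read only points outside $V$, without repetition. All other points form singleton teams. The three conditions on reading plans then hold.

**Case A: Few labels, construction.** We show $1-J(\delta)\le9\varepsilon$, where $\varepsilon=\sqrt\delta$. We may assume $\varepsilon\le1/9$. Put $T=\lceil I/(\varepsilon N)\rceil$, and give each label a team of $\lceil|L|/T\rceil$ readers.

There are at most $I/T+M\le2\varepsilon N$ readers. Since $I/N\le M$, the pad has size $T+1\le3M/\varepsilon\le3\varepsilon N$. So we can take $|V|\le5\varepsilon N$.

Let the team of $L$ read $L\setminus V$. By Lemma 2(b), the total error is at most

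$$5\varepsilon I+2\varepsilon N+MT\le9\varepsilon I.$$

The claim follows because $|L|\big(1-|A\cap L|/|A\cup L|\big)\le|A\triangle L|$.

**Case B: Few labels, impossibility.** Let $s=\max(32,\lceil1/\delta\rceil)$. Take the $s^s$ axis-parallel lines of $[s]^s$, and one more label consisting of $s^{s+1}$ new points. Then $M/N\le1/s\le\delta$, and the lines account for half of $I$.

Fix any linkage and a best node $A_L$ for each line. Apply Lemma 3 to $(A_L,L)$. If a grid point ever serves a line through it, assign it to the first such line, breaking ties arbitrarily. There are as many grid points as lines, so at least half the lines are assigned at most one point. Fix such a line $L$, and put $a=|A_L\cap L|$ and $b=|A_L\setminus L|$.

At most $b$ servers of $L$ lie outside $L$. If a server $x\in L$ is assigned to another line $L'$, then $A_L$ contains an intruder $y\in L'\setminus\{x\}$. The points $x$ and $y$ agree in the coordinate that varies along $L$, so $y$ determines $x$. Hence $L$ has at most $2b+1$ servers.

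Suppose $a\ge2$, and take $t=b+1$. Round-$t$ registers have at least $b+2$ points, so none of those inside $A_L$ meets $L$ in just one point. Lemma 3 gives

$$a\le m_t\le2r_t\le2(b+1)(2b+1)\le4(b+1)^2.$$

Thus either $a\le s/2$ or $b\ge\sqrt{s/32}$. In both cases the Jaccard score of $L$ is $1-\Omega(s^{-1/2})$. These lines account for at least $I/4$, so $1-J(\delta)=\Omega(\sqrt\delta)$.

**Case C: Many labels, construction.** Let $n=\lceil8\delta\rceil$ and $h_n=\sum_{j\le n}1/j$. A singleton or the root always gives $L$ a score of at least $\max(1/|L|,|L|/N)\ge N^{-1/2}$. This suffices if $N<16n$, so assume $N\ge16n$.

Take $|V|=\lfloor N/2\rfloor$ and $T=\lfloor N/8\rfloor$. Sort the sets $L\setminus V$ by decreasing size. Cut the list into blocks $0,1,2,\dots$ of $n$ sets, filling the last block with empty sets. If block $i$ has total size $W_i$, then $\sum_iW_i\ge I/2$.

Give each set of block 0 its own reader, and give each later block one reader. Together with the pad, this uses at most $n+M/n+T+1\le5N/16+1\le|V|$ points. Each reader forms a team by itself. It goes through its sets in increasing order of size, reading one new point per round until round $T$.

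Let $L\setminus V$ be a reader's $j$-th set, of size $\ell\ge1$. If $j\ell\le T$, Lemma 2(a) gives a node of size at most $3j\ell$ containing it. This node scores at least $\ell/(4j|L|)$. If $j\ell>T$, then $j\ell>N/8$, and the root scores $|L|/N\ge1/(8j)$. In either case, $|L|$ times the score is at least $\ell/(8j)$.

Every set of block $i$ has size at least $W_{i+1}/n$. Using $W_0\ge W_1$ and $h_n\le n$,

$$I\cdot\mathrm{Jacc/pt}(f)\ge\frac18\Big(W_0+\frac{h_n}n\sum_{i\ge2}W_i\Big)\ge\frac{h_n}{16n}\sum_iW_i\ge\frac{h_n}{32n}\,I.$$

**Case D: Many labels, impossibility.** Let $n=\lfloor\delta\rfloor$ and $s=n^2$. Take the axis-parallel lines of $[s]^{ns}$, so that $M=nN$. By Lemma 1, their best nodes lie on $N$ chains. We can therefore split the lines into at most $N+M/n=2N$ groups, each with at most $n$ lines and nested best nodes.

In one group, let $A_1\subseteq A_2\subseteq\cdots$ represent $L_1,L_2,\dots$. Put $a_i=|A_i\cap L_i|$ and $\alpha_i=a_1+\dots+a_i$. Two lines share at most one point, so $|A_i|\ge\alpha_i-\binom i2\ge\alpha_i-s$. Hence

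$$|A_i\cup L_i|\ge\max(s,\alpha_i-s)\ge(s+\alpha_i)/3.$$

The scores in the group sum to at most

$$3\sum_i\frac{a_i}{s+\alpha_i}\le3\int_0^{ns}\frac{du}{s+u}=3\ln(1+n).$$

All labels have the same size, so $\mathrm{Jacc/pt}(f)\le6\ln(1+n)/n$. □

## 5 Related Work

**Recovery guarantees.** Balcan, Blum and Vempala (2008) study when a tree or a short list of clusterings can contain the target. Monath et al. (2019) introduce model-based separation for general linkages. The closest work is Monath et al. (2021), who prove exact recovery of one partition by LLAMA and the $O(N^2)$ size bound. That bound does not exclude orthogonal covers with fixed $k$, which have only $kN/s$ labels. We know of no earlier approximation bounds for LLAMA on overlapping ground truth under an optimal linkage.

**Overlapping structures.** Weak hierarchies (Bandelt and Dress, 1989) allow overlap subject to a condition on triple intersections. Vines (Bedford and Cooke, 2002) are closer to LLAMA, since each level is formed from the edges of a tree on the previous level. The idle moves in Lemma 2, where every set joins one central set, follow the pattern of their canonical vine. Tran, Tran and Tsujie (2026) give a recent structural account of regular vines.

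**Union circuits.** Building prescribed sets by pairwise unions is the subject of OR-circuit complexity (Jukna and Sergeev, 2013). LLAMA is such a circuit with $N$ registers, in which each cluster must merge with a different cluster in every round. Our bounds measure the cost of these restrictions.

## 6 Conclusion

For fixed $k\ge3$, Theorems 1 and 2 determine LLAMA's optimal error on every orthogonal $(k,s)$-cover up to an additive constant. In particular, no assumption on the linkage can yield exact recovery of these covers once $s$ is large. Theorem 3 gives the corresponding worst-case limits for arbitrary covers.

**What remains open?** Our linkages are built from the labels, so the constructions establish what can be represented. They do not show that average linkage, or a linkage learned from limited data, attains the same error. We also do not give an exact characterization of the DAGs that LLAMA can form.
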